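# On the Existence of Shallow Decision Trees for Smooth, Locally Explainable Models of Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

A black box is often defended on the grounds that each of its predictions can be explained by a few features. We show that, for smooth models of Gaussian data, such explanations prove that a decision tree with short paths would do about as well. Consider $p$ jointly Gaussian features with an arbitrary correlation matrix, and a $[0,1]$-valued model whose mean squared gradient, in whitened coordinates, is at most $B$. Suppose that local linear explanations reproduce this gradient with mean squared error $\delta$, and that their mean squared $\ell_1$ norm is at most $s$. The features they use may change freely from point to point. We prove that an ordinary binary decision tree of depth $C(B,\epsilon)\,s\log p$ then approximates the model with mean squared error $\delta+\epsilon$. The order $s\log p$ is optimal when $p\ge5s^2$, and the constant must grow at least exponentially in $B$. The theorem gives a polynomial-time test that certifies the existence of a tree without constructing one. For Gaussian features with known correlations, the test is sound for every bounded black box. If the features also contain independent noise, the regression function is smooth, and the black box is accurate, then the test succeeds whenever an accurate shallow tree exists. It loses a factor of order $\log p$ in depth and a square root in excess risk. The main tool is a new influence inequality for correlated Gaussians.

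## 1 Introduction

Semenova, Rudin and Parr (2022) asked whether one can know that an accurate simple model exists before paying for the search. Their approach goes through the Rashomon set, the set of nearly optimal models (Breiman, 2001). Their existence theorems assume that the simple class is a random sample of the complex class, or that it covers the Rashomon set. A practitioner is left needing a condition that can be checked and that implies such a cover.

The practitioner usually has a trained black box, and can ask it for local explanations. It is not clear that these say anything about a global model. Each individual might be explained by five features, while the population needs all $p$ of them. Deciding which five matter for a given individual might itself require reading all $p$.

For independent features, junta theorems rule this out (Friedgut, 1998; Austin, 2016). Tabular features, however, are often highly redundant, and redundancy changes the answer. We give correlated Gaussian examples, with explanations of constant size, that need $(\log p)^q$ features for any prescribed $q$, at a fixed accuracy depending on $q$.

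We show that choosing the next question in light of earlier answers removes this growth. *For Gaussian features with any correlations, a bounded, smooth model with explanations of size $s$ is matched by a decision tree of depth $O(s\log p)$, up to the error of the explanations and an arbitrarily small fixed slack.*

Our contributions, all for Gaussian features, are as follows. (i) We prove this existence theorem for bounded models with bounded mean squared gradient (Theorem 2). (ii) We prove the influence inequality behind it (Theorem 4), by way of an inequality for tensors (Theorem 5). (iii) We show that the depth and the error term are optimal, and that a fixed set of features cannot replace the tree (Theorem 6). (iv) We give a polynomial-time existence test, which is complete under noise and smoothness assumptions (Theorem 8). (v) We deduce that $\ell_\infty$-Lipschitz models, and monotone models of positively correlated features, are close to trees of logarithmic depth (Corollary 9).

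## 2 Related Work

**Rashomon sets and simplicity:** Semenova et al. (2023) and Boner et al. (2024) relate noise to regularization and to simpler models. Fox et al. (2026) give a closed-form test of whether a specified constraint can be imposed within the ellipsoid describing the Rashomon set of a linear or additive model. We start from a nonparametric black box and specify no candidate simplification.

**Local explanations:** Our explanations are local linear surrogates, as in Ribeiro et al. (2016). We score them by an infinitesimal form of the infidelity of Yeh et al. (2019), and smooth them as in Smilkov et al. (2017). Rudin (2019) argues for replacing explained black boxes with interpretable models, while Sun et al. (2024) show that dense models can have sparse explanations. Theorems 2 and 6 describe a setting in which both observations apply.

**Influences and juntas:** The theorems of Kahn, Kalai and Linial (1988) and Friedgut (1998) have versions for independent continuous variables (Keller et al., 2012; Austin, 2016). Austin's is closest to ours: a bounded function with bounded mean $\ell_1$ gradient is close to a function of boundedly many coordinates. The non-product inequalities of Cordero-Erausquin and Ledoux (2012) depend on a log-Sobolev constant, which can be of order $p$ here. De et al. (2024) and Nadimpalli (2026) allow arbitrary covariance, but treat suprema of linear functions.

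**Testing for decision trees:** For uniformly random bits, Blanc, Lange and Tan (2022) test closeness to a decision tree with a cubic loss in depth and no smoothness assumption. They also derive local explanations from an implicit tree (Blanc et al., 2021). We borrow the splitting rule and potential function of this line of work (Jones, 2016; Blanc et al., 2020). The new step is to prove that the rule makes enough progress under arbitrary correlation.

## 3 Definitions and Notation

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $p\ge2$ and $\Sigma_{ii}=1$. The matrix $\Sigma$ may be singular. Write $X_i=\langle a_i,G\rangle$, where $G$ is standard Gaussian in $\mathbb R^n$ and the unit vectors $a_i$ span $\mathbb R^n$.

A *model* is a measurable function $f:\mathbb R^p\to[0,1]$. We also regard it as a function of $G$, and $\nabla$ always denotes the weak gradient in $G$. Thus $\nabla f=\sum_i(\partial f/\partial x_i)\,a_i$ for differentiable $f$. We write $\|\cdot\|$ for the $L^2$ norm, and call $\|\nabla f\|^2$ the *roughness* of $f$.

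**Definition 1 (Explanation).** An *explanation* of a model of finite roughness is a measurable map $c:\mathbb R^p\to\mathbb R^p$. With $V=\sum_ic_i(X)a_i$, its *size* is $\mathbb E\|c(X)\|_1^2$ and its *infidelity* is $\|\nabla f-V\|^2$.

An explanation that names $s$ features at each point, with coefficients of Euclidean norm at most one, has size at most $s$. Its infidelity is the mean squared error with which $\langle c(X),X'\rangle$ predicts the derivative of $f$ at $X$ in the direction of an independent data point $X'$.

A *decision tree* is a finite binary tree with splits $x_i\le u$ and leaf values in $[0,1]$. Trees are unaffected by increasing changes of scale in each feature. Our existence results therefore also hold for Gaussian copulas with continuous marginals, with derivatives measured in normal scores.

For a risk $L$, the *true Rashomon set* $R_{set}(\theta)$ consists of the models whose risk is within $\theta$ of the infimum over all models.

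Let $f=\sum_{j\ge0}f_j$ be the decomposition of $f$ by Hermite degree in $G$. For $t>0$, define the smoothed model
$$P_tf(x)=\mathbb E f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,X'\big).$$
We use the standard facts
$$\|\nabla f\|^2=\sum_j j\|f_j\|^2,\qquad P_tf=\sum_je^{-jt}f_j,\qquad |\nabla P_tf|^2\le\frac1{8t}.\tag{1}$$

## 4 Small Explanations Imply Shallow Trees

### 4.1 The Existence Theorem

**Theorem 2 (Existence of a shallow tree).** *For $B\ge1$ and $0<\epsilon\le1/2$, there is a constant $C(B,\epsilon)$ such that the following holds for Gaussian features with any correlation matrix. Let $f$ be a model of roughness at most $B$. Suppose it has an explanation of size at most $s$, where $s\ge1$, and infidelity at most $\delta$. Then there is a decision tree $h$ with*
$$\operatorname{depth}(h)\le C(B,\epsilon)\,s\log p,\qquad \|f-h\|^2\le\delta+\epsilon.$$
*When $\delta=0$, one can take $C(B,\epsilon)=(B/\epsilon)^{O(B/\epsilon)}$.*

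The proof is in Appendix C. No sparsity, rank or conditioning assumption is placed on $\Sigma$. The Cauchy–Schwarz inequality turns the theorem into a statement about Rashomon sets.

**Corollary 3 (A tree in the Rashomon set).** *Suppose the loss is $\Lambda$-Lipschitz in the prediction. If $R_{set}(\theta)$ contains one model satisfying the assumptions of Theorem 2, then $R_{set}(\theta+\Lambda\sqrt{\delta+\epsilon})$ contains a tree of depth at most $C(B,\epsilon)\,s\log p$.*

### 4.2 Why Some Feature Is Always Worth Asking About

We build the tree by repeatedly asking about the feature with the largest *influence*
$$\operatorname{Inf}_i(f)=\sum_{j\ge1}2^{-j}\|\langle\nabla f_j,a_i\rangle\|^2.$$
The influences of the chosen features have bounded expected sum. We therefore need an influence of order $1/(s\log p)$ whenever the remaining variance exceeds the infidelity by a fixed amount. Hypercontractivity and a union bound give only order $1/(s(\log p)^{k-1})$ at degree $k$. The next theorem removes the dependence of the exponent on $k$.

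**Theorem 4 (Influences under arbitrary correlation).** *For $k\ge1$ and $\epsilon>0$, there is $K=K(k,\epsilon)$ such that the following holds for any vectors $a_1,\dots,a_p$ of length at most one. Let $f(G)\in[0,1]$ have finite roughness and an explanation of size $s$ and infidelity $\delta$. Put $\tau=\max_i\operatorname{Inf}_i(f)$. Then*
$$\sum_{j=1}^k\|f_j\|^2\le\delta+\epsilon+K\big(\tau s\|V\|^2\log p\big)^{1/4}.$$
*When $\delta=0$, this holds with $\epsilon=0$ and $K=(2k)^{O(k)}$.*

The proof is in Appendix B. Small explanations force the Hessian to have low effective rank at typical points, a connection also used by Eldan (2018). Its range can move from point to point, however, and we need fixed influential directions. The following inequality supplies them.

Let $T\in(\mathbb R^n)^{\otimes k}$, and call its $k$ indices *slots*. Let $\rho_v$ be the $n\times n$ Gram matrix obtained by contracting $T$ with itself in all slots except $v$. For a tensor $Y$ of the same shape and slots $v\ne b$, let $Y_{vb}$ be the random matrix obtained by contracting every other slot with an independent standard Gaussian vector. Its rows correspond to $v$. Write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm, and define the seminorm
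$$N_v(Y)=\sum_{b\ne v}\mathbb E\|\rho_v^{1/2}Y_{vb}\|_*.$$

**Theorem 5 (Random matrix slices see the Gram matrices).** *Let $k\ge2$.*

*(a) Every $T$ satisfies $\|T\|^2\le(2k)^{9k}\sum_vN_v(T)$.*

*(b) For $\epsilon>0$, there is $K=K(k,\epsilon)$, independent of $n$, such that all $T,Y^1,\dots,Y^k$ satisfy*
$$(1-\epsilon)\|T\|^2\le\sum_v\big(\|T-Y^v\|^2+KN_v(Y^v)\big).$$

The proof is in Appendix A. The statement was suggested by a fact about graphs: some vertex $v$ and some other vertex $b$ have a minimum cut consisting of $v$ alone (Gomory and Hu, 1961; Queyranne, 1998). Here slots play the role of vertices, and the effective rank of $T_{vb}$ plays the role of the minimum cut.

## 5 Explanation Size as a Simplicity Measure

Explanation size controls depth at the optimal rate, and it differs from the number of features a model needs.

**Theorem 6 (Sharpness).** *There is an absolute constant $\epsilon_0>0$ for which Gaussian examples with the following properties exist. In (a)–(c) the explanations have zero infidelity.*

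*(a) For integers $s\ge1$ and $p\ge5s$: the roughness is at most $1$, the size is at most $s$, and every tree of depth at most $\epsilon_0s\log(p/s)$ has mean squared error at least $\epsilon_0$.*

*(b) For large $p$: the roughness and size are at most $4\log p$, and every tree of depth at most $p/2$ has mean squared error at least $\epsilon_0$.*

*(c) For each integer $q\ge1$, some $\epsilon_q>0$, and large $p$: the roughness and size are at most $1$, and every function of at most $\epsilon_q(\log p)^q$ features has mean squared error at least $\epsilon_q$.*

*(d) The term $\delta$ in Theorem 2 cannot be multiplied by any constant smaller than one.*

The proof is in Appendix D. By (b), $C(B,\epsilon)$ must grow exponentially in $B$ when $\epsilon<\epsilon_0$. By (c), Theorem 2 cannot be proved by first selecting features and then splitting on all of them.

## 6 Checking That a Tree Exists Before Searching for One

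Forests and boosted trees have no useful gradient, so the test explains a smoothed version of the black box.

**Definition 7 (Certificate).** For a model $f$, $s\ge1$ and $0<t\le1$, let
$$\operatorname{cert}(f,s,t)=\|f-P_tf\|+\Big(\mathbb E\min_{\|c\|_1^2\le s}\Big|\nabla P_tf(X)-\sum_ic_ia_i\Big|^2\Big)^{1/2}.$$

The inner minimization is a Lasso problem at a single data point.

**Theorem 8 (An existence test).** *Let the features be Gaussian, and let $f$ be any model.*

*(a) Soundness. For every $\epsilon>0$, some tree $h$ of depth at most $C'(t,\epsilon)\,s\log p$ satisfies $\|f-h\|\le\operatorname{cert}(f,s,t)+\epsilon$.*

*(b) Efficiency. Given $\Sigma$, the certificate can be estimated within $\epsilon$, with probability $0.99$, using $\operatorname{poly}(p,s,1/t,1/\epsilon)$ evaluations of $f$, Gaussian draws and arithmetic operations. Only $\operatorname{poly}(1/t,1/\epsilon)$ points are explained, and no labels are used.*

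*(c) Completeness. Take squared loss with labels in $[0,1]$, and let $0<\theta\le1\le B$. Suppose $\Sigma\succeq\sigma^2I$ with $\sigma>0$, and the regression function has roughness at most $B$. If $R_{set}(\theta)$ contains both $f$ and a tree of depth at most $D$, where $D\ge1$, then*
$$\operatorname{cert}(f,s,t)\le3(B\theta)^{1/4}\qquad\text{for }t=\sqrt{\theta/B},\quad s=\frac{D}{\sigma^2t}.$$

The proof is in Appendix E. The condition $\Sigma\succeq\sigma^2I$ says that each feature contains independent noise of variance $\sigma^2$.

Under the assumptions on the data and on $f$ in (c), either outcome is informative. A certificate above $3(B\theta)^{1/4}$ proves that no tree of depth $D$ lies in $R_{set}(\theta)$. Any other value proves that a tree of depth $O_{B,\theta}(D\log p/\sigma^2)$ has excess risk $O(\sqrt{B\theta})$.

## 7 Shallow Trees from Robustness, Monotonicity and Noise

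Sometimes small explanations are guaranteed before any model is trained. Call a model *monotone* if it is nondecreasing in every feature. Let $\kappa$ be the minimum of $w^\top\Sigma w$ over probability vectors $w$. It is at least the smallest entry of $\Sigma$, and it equals $1/p$ for independent features.

**Corollary 9 (Classes covered by shallow trees).** *For Gaussian features, each model below is within mean squared error $\epsilon$ of a tree of the stated depth.*

*(a) A model that is $\Lambda$-Lipschitz for the $\ell_\infty$ norm: depth $O_{\Lambda,\epsilon}(\log p)$.*

*(b) The model $P_tf$, where $f$ is monotone and $\kappa>0$: depth $O_{t,\epsilon}(\kappa^{-1}\log p)$.*

*(c) Any monotone model, where $\kappa>0$: depth $O_{\kappa,\epsilon}(\log p)$.*

The proof is in Appendix F. In (b), $P_tf$ is the regression function when the outcome depends monotonically on future features, which drift from the present ones by an Ornstein–Uhlenbeck process. This is one formal version of the accumulating random events discussed by Semenova et al. (2022). Part (c) is a nonlinear relative of the flat maximum effect for positively correlated predictors (Hand, 2006).

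## 8 Conclusion and Implications

For smooth, bounded models of Gaussian data, local explanations of size $s$ imply a global tree of depth $O(s\log p)$, whatever the correlations. Evidence that such a black box can be explained is therefore also evidence that each of its predictions can be approximated by a short sequence of threshold questions. This evidence can be collected in polynomial time.

The results have limits. They concern population risk and do not cover discrete features. They bound path length, so the tree may still have $p^{O(s)}$ leaves. The constants are too large for numerical use: for $\delta>0$ our proof gives a tower of exponentials in $B/\epsilon$. We do not know whether the bound proved for $\delta=0$ holds for every $\delta$.

## Appendix A. Proof of Theorem 5

### A.1 Standard Matrix Inequalities

Write $\|\cdot\|_{S_q}$ for the Schatten norms. A *contraction* is a matrix with $\|\cdot\|_{op}\le1$. Throughout, $r\ge2$ is an integer and $\alpha=1-1/r$.

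Concavity of the trace of the square root gives, for a random matrix $M$,
$$\mathbb E\|M\|_*\le\operatorname{tr}\big[(\mathbb EMM^\top)^{1/2}\big],\tag{2}$$
and the same holds with $M^\top M$.

The noncommutative Khintchine inequality (Buchholz, 2001) states that, for fixed matrices $W_i$ and independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum_ig_iW_i\Big\|_{S_{2r}}^{2r}\le(2r-1)!!\,\max\Big\{\operatorname{tr}\Big[\Big(\sum_iW_iW_i^\top\Big)^r\Big],\ \operatorname{tr}\Big[\Big(\sum_iW_i^\top W_i\Big)^r\Big]\Big\}.\tag{3}$$
Here $(2r-1)!!\le r^r$.

For fixed $D\succeq0$ and random matrices $W,M$,
$$\mathbb E\langle D^{\alpha/2}W,M\rangle\le\big(\mathbb E\|W\|_{S_{2r}}^{2r}\big)^{1/(2r)}\big(\mathbb E\|D^{1/2}M\|_*\big)^\alpha\big(\mathbb E\|M\|^2\big)^{1/(2r)}.\tag{4}$$
Indeed, the three-lines theorem for $z\mapsto D^{z/2}M$, on the range of $D$, gives
$$\|D^{\alpha/2}M\|_{S_{2r/(2r-1)}}\le\|D^{1/2}M\|_*^\alpha\|M\|^{1/r}.$$
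Now apply Hölder's inequality for matrices and then for expectations. Weighted interpolation of this kind is used by Pisier and Ricard (2017).

### A.2 Splitting a Three-Slot Tensor by Scale

Let $T$ have norm one and three slots, of any dimensions. Use eigenbases of its Gram matrices $\rho_1,\rho_2,\rho_3$. Ignore zero eigenvalues, where $T$ vanishes. Round the others up to integer powers of $4$, obtaining
$$D_1=\operatorname{diag}(\lambda_i),\qquad D_2=\operatorname{diag}(\mu_j),\qquad D_3=\operatorname{diag}(\nu_l).$$
Thus $\rho_a\preceq D_a\preceq4\rho_a$ and $\operatorname{tr}D_a\le4$. A *part* of $T$ is a tensor $U_{ijl}=m(\lambda_i,\mu_j,\nu_l)T_{ijl}$, where $m$ is a function with $|m|\le1$.

**Lemma 10.** *Let $U$ be a part supported on $\{\mu\le L\lambda\}$, where $L\ge1$. Let $Z$ be a fixed contraction, $g$ a standard Gaussian vector, and $M$ a random matrix that may depend on $g$. Then*
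$$\mathbb E\langle U(\cdot,\cdot,Zg),M\rangle\le3r\sqrt L\,\big(\mathbb E\|\rho_1^{1/2}M\|_*\big)^\alpha\big(\mathbb E\|M\|^2\big)^{1/(2r)}.$$
*The same holds with the slots permuted.*

**Proof:** First take any part $U$, flattened with slot 1 as the row index. Let $U_\lambda$ be the block of rows with $\lambda_i=\lambda$. It is the corresponding block of $T$ times a diagonal contraction, so $\|U_\lambda\|_{op}^2\le\lambda$. The matrices $A_\lambda=\lambda^{-\alpha}U_\lambda^\top U_\lambda$ therefore satisfy $\|A_\lambda\|_{op}\le\lambda^{1/r}$ and $\|A_\lambda\|_*=\lambda^{-\alpha}\|U_\lambda\|^2$.

Expand $\operatorname{tr}[(\sum_\lambda A_\lambda)^r]$. In each term, use the nuclear norm on a factor with the largest $\lambda$, and the operator norm on the rest. Since $\sum_{u\ge0}4^{-u/r}\le2r$,
$$\|D_1^{-\alpha/2}U\|_{S_{2r}}^{2r}\le r\sum_\lambda\lambda^{-\alpha}\|U_\lambda\|^2(2r\lambda^{1/r})^{r-1}\le(2r)^r.\tag{5}$$

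Now let $U$ be as in the statement, and put $W=D_1^{-\alpha/2}U$. We also have $W=L^{\alpha/2}D_2^{-\alpha/2}U'$, where $U'$ is the part with multiplier $m\cdot(\mu/(L\lambda))^{\alpha/2}$. By (5), the flattenings of $W$ at slots 1 and 2 both have $S_{2r}$ norm at most $\sqrt{2rL}$. Applying $Z$ in slot 3 increases neither norm. Hence (3) gives
$$\big(\mathbb E\|W(\cdot,\cdot,Zg)\|_{S_{2r}}^{2r}\big)^{1/(2r)}\le r\sqrt{2L}.$$
Apply (4) and $D_1\preceq4\rho_1$. ∎

### A.3 Removing One Slot

We prove Theorem 5 by induction on $k$. For $k=2$, we have $N_1(Y)=\|T^\top Y\|_*\ge\langle T,Y\rangle$. This gives (a). It also gives (b) with $K=2$, because $\|T\|^2\le\|T-Y\|^2+2\langle T,Y\rangle$.

Let $k\ge3$ and $\|T\|=1$. For each $v<k$, regard $T$ as a three-slot tensor with slots $(v,k,\text{rest})$, and use the notation of A.2. For a tensor $U$ of this shape, let $\widehat U$ be its $n^2\times n^{k-2}$ flattening. Let $Y_{vk,b}$ be the random $n^2\times n$ matrix obtained by contracting all slots of $Y$ except $v,k,b$. Define the seminorms
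$$N'_v(Y)=\sum_{b\ne v,k}\mathbb E\|T(\cdot,g_k,\cdot)^\top Y_{vb}\|_*,\qquad Q_U(Y)=\sum_{b\ne v,k}\mathbb E\|\widehat U^\top Y_{vk,b}\|_*.$$
Here $g_k$ is the same Gaussian vector that is used in slot $k$ of $Y_{vb}$.

The seminorm $N'_v$ is the average over $g_k$ of the order-$(k-1)$ seminorm, after slot $k$ of both $T$ and $Y$ is contracted with $g_k$. Contraction preserves the mean squared Frobenius norm. So the induction hypothesis, averaged over $g_k$, gives both inequalities of Theorem 5 with sums over $v<k$, with $N'_v$ in place of $N_v$, and with the constants for order $k-1$.

**Lemma 11.**

*(i) $N'_v(Y)\le2N_v(Y)+Q_T(Y)$.*

*(ii) $Q_U(Y)\le k\|\widehat U^\top\widehat Y\|_*\le k\|U\|\|Y\|$.*

*(iii) Let $L\ge1$. If $U$ is a part supported on $\{\mu\le L\lambda\}$, or a part supported on $\{\nu\le L\lambda\}$, then*
$$Q_U(Y)\le3kr\sqrt L\,N_v(Y)^\alpha\|Y\|^{1/r}.$$
*If $U$ is a part supported on $\{\lambda\le\mu\}$, the same holds with $L=1$ and $N_k$ in place of $N_v$.*

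**Proof:** For (i) and (iii), fix $b$ and the Gaussian vectors outside slots $v,k,b$.

(i) Write $Y(g)$ for $Y_{vb}$ with $g_k=g$, and set $H(g,g')=T(\cdot,g,\cdot)^\top Y(g')$. Then $\mathbb EH(g,g)=\widehat T^\top Y_{vk,b}$. For independent $g,g'$, the vectors $g_\pm=(g\pm g')/\sqrt2$ are independent standard Gaussians, and
$$H(g,g)-H(g',g')=H(g_+,g_-)+H(g_-,g_+).$$
Jensen's inequality and (2) give
$$\mathbb E\|H(g,g)-\mathbb EH(g,g)\|_*\le2\mathbb E\|H(g_+,g_-)\|_*\le2\mathbb E\|\rho_v^{1/2}Y(g_-)\|_*.$$
Average over the fixed vectors and sum over $b$.

(ii) Apply (2), using $\mathbb EY_{vk,b}Y_{vk,b}^\top=\widehat Y\widehat Y^\top$.

(iii) Choose a contraction $Z$ with $\|\widehat U^\top Y_{vk,b}\|_*=\langle\widehat UZ,Y_{vk,b}\rangle$. This number equals both
$$\mathbb E_{g_b}\langle U(\cdot,\cdot,Zg_b),Y_{vk}\rangle\qquad\text{and}\qquad\mathbb E_{g_k}\langle U(\cdot,g_k,\cdot),Y_{vb}Z^\top\rangle.$$
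Apply Lemma 10 to the first expression when $\mu\le L\lambda$, to its transpose when $\lambda\le\mu$, and to the second when $\nu\le L\lambda$. Average over the fixed vectors using Hölder's inequality, and sum over $b$. ∎

### A.4 Proof of Part (a)

Fix the final order $r$. Suppose that $\sum_vN_v(T)\ge c_{k-1}\|T\|^2$ at order $k-1$, where $k\le r$ and $c_{k-1}\le1$. We may take $c_2=1$.

At order $k$, let $\|T\|=1$ and $x=\sum_vN_v(T)$, and assume $x\le1$. For each $v<k$, split $T$ into its restrictions to $\{\mu\le\lambda\}$ and $\{\mu>\lambda\}$. Since $Q_U$ is subadditive in $U$, Lemma 11 gives
$$c_{k-1}\le\sum_{v<k}N'_v(T)\le2x+6k^2rx^\alpha\le8r^3x^\alpha.$$
Thus we may take $c_k=(c_{k-1}/(8r^3))^{1/\alpha}$. As $\alpha^{-(r-1)}\le e$, we obtain $\log(1/c_r)\le er\log(8r^3)\le9r\log(2r)$. ∎

### A.5 Proof of Part (b)

Let $\|T\|=1$, and put $J(S)=2\langle S,T\rangle-\|S\|^2$. Say that a tensor $S$ is *dominated* by a seminorm $N$ if $\langle S,Y\rangle\le N(Y)$ for all $Y$. By the Hahn–Banach theorem, a tensor dominated by a sum of seminorms is a sum of tensors dominated by the individual seminorms.

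If $S$ is dominated by $K'N_v$, then $\|T-Y\|^2+2K'N_v(Y)\ge J(S)$ for all $Y$. It therefore suffices to find $S_1,\dots,S_k$, with $S_v$ dominated by $K'(k,\epsilon)N_v$, such that $\sum_vJ(S_v)\ge1-\epsilon$.

**Step 1: Use the induction hypothesis.** Let $K=K(k-1,\epsilon/2)$. For $v<k$, let $Y^v$ minimize $\|T-Y\|^2+KN'_v(Y)$, and set $S'_v=T-Y^v$. Comparison with $Y=0$ gives $\|S'_v\|\le1$. Optimality says that $2S'_v$ is dominated by $KN'_v$, with equality at $Y^v$. The minimum thus equals $J(S'_v)$, and
$$\sum_{v<k}J(S'_v)\ge1-\epsilon/2.\tag{6}$$

**Step 2: Find a gap between scales.** Let $0<\eta<1$. Below, $O(\cdot)$ hides constants depending only on $k$ and $K$.

Fix $v<k$, and set $\omega=\min(\mu,\nu)/\lambda$. Define $L_0=1$ and $L_{i+1}=(L_i/\eta^2)^2$. For some $i\le\eta^{-2}$, the restriction of $T$ to $\{L_i<\omega\le L_{i+1}\}$ has norm at most $\eta$. Write $L=L_i$ and $L'=L_{i+1}$. Split $T$ according to the four sets
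$$\{\mu\le L\lambda\},\qquad\{\mu>L\lambda,\ \nu\le L\lambda\},\qquad\{L<\omega\le L'\},\qquad\{\omega>L'\},$$
and call the last part $U$. Lemma 11 with $r=2$, together with the arithmetic–geometric mean inequality, gives
$$N'_v(Y)\le O(L/\eta)N_v(Y)+O(\eta)\|Y\|+Q_U(Y).$$
Consequently $S'_v=S_v+E_v+W_v$, where $S_v$ is dominated by $O(L/\eta)N_v$, $\|E_v\|=O(\eta)$, and $W_v$ is dominated by $KQ_U$.

By Lemma 11(ii) and duality, $\widehat{W_v}=\widehat UZ$ with $\|Z\|_{op}\le kK$. In particular, $W_v$ and $S_v$ have norm $O(1)$.

**Step 3: $W_v$ is nearly orthogonal to $S_v$.** On the support of $U$, both $\lambda/\mu$ and $\lambda/\nu$ are less than $1/L'$. Therefore
$$\mathbb E\|\rho_v^{1/2}(W_v)_{vk}\|_*\le\mathbb E\|D_1^{1/2}(W_v)_{vk}D_2^{-1/2}\|\cdot\|D_2^{1/2}\|\le\frac{2\|Z\|_{op}}{\sqrt{L'}}.$$
For $b\ne v,k$, applying (2) conditionally on $g_k$ gives
$$\mathbb E\|\rho_v^{1/2}(W_v)_{vb}\|_*\le\|Z\|_{op}\,\mathbb E\|D_1^{1/2}U(\cdot,g_k,\cdot)D_3^{-1/2}\|\cdot\|D_3^{1/2}\|\le\frac{2\|Z\|_{op}}{\sqrt{L'}}.$$
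Thus $N_v(W_v)=O(\eta^2/L)$, and domination gives $|\langle S_v,W_v\rangle|=O(\eta)$.

**Step 4: Different $W_v$ are nearly orthogonal.** Write $\widehat{W_v}=\widehat AF$, where $\widehat A=\widehat UD_3^{-1/2}$ and $F=D_3^{1/2}Z$. Then $\|F\|=O(1)$. On $\{\omega>L'\}$,
$$A_{ijl}=\omega^{-1/2}\,\big(\lambda_i^{-1/2}T_{ijl}\big)\,\big(\min(\mu_j,\nu_l)/\nu_l\big)^{1/2},$$
and $A$ vanishes elsewhere.

Flatten with $i$ as the row index. The middle factor is a contraction. Keeping its entries with one value of $\omega$ is a block-diagonal compression, and the last factor scales columns by at most one. Summing over the powers $\omega>L'$ of $4$ shows that this flattening of $A$ has operator norm at most $2/\sqrt{L'}\le2\eta^2$.

Let $A',F'$ be the corresponding objects for another slot $v'<k$. Use a common basis in each original slot. Let $x,x',z$ index slots $v,v',k$, and let $y$ index the remaining slots. Then
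$$\langle W_v,W_{v'}\rangle=\sum_{z,l,l',y}\Big(\sum_xA_{xzl}F'_{l',xy}\Big)\Big(\sum_{x'}A'_{x'zl'}F_{l,x'y}\Big).$$
By Cauchy–Schwarz, its absolute value is at most $4\eta^4\|F\|\|F'\|=O(\eta)$. This regrouping is the idea behind the operator form of weak monotonicity of Lin et al. (2023).

**Step 5: Assign the $W_v$ to slot $k$.** The part $U$ is supported on $\{\lambda\le\mu\}$, so Lemma 11(iii) gives $Q_U(Y)\le O(1/\eta)N_k(Y)+\eta\|Y\|$. Hence $\sum_{v<k}W_v$ is within $O(\eta)$ of a tensor $S_k$ dominated by $O(1/\eta)N_k$.

We have $J(S+W)=J(S)+J(W)-2\langle S,W\rangle$, and $J$ is Lipschitz on bounded sets. Steps 3 and 4 therefore give
$$\sum_{v\le k}J(S_v)=\sum_{v<k}J(S'_v)+O(\eta).$$
Choose $\eta$ so that the error is at most $\epsilon/2$, and apply (6). Every $L$ used is bounded in terms of $\eta$, so the domination constants depend only on $k$ and $\epsilon$. ∎

## Appendix B. Proof of Theorem 4

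Put $\Delta=(\tau s\|V\|^2\log p)^{1/4}$, and let $V_j$ be the degree-$j$ part of $V$. Orthogonality gives $\sum_{j\ge1}\|\nabla f_j-V_{j-1}\|^2=\delta$.

**Degree one.** Let $u=\nabla f_1$, a constant vector of length $\|f_1\|\le1$. We have $\langle u,V_0\rangle\le\min(\sqrt{2\tau s},\|V\|)=O(\Delta)$. Hence
$$\|f_1\|^2\le|u-V_0|^2+2\langle u,V_0\rangle\le|u-V_0|^2+O(\Delta).$$

**Degree $j\ge2$.** Put $q=j-1$, and let $\mathrm{He}_j$ denote the Hermite tensor of $G$. Write
$$f_j=\frac{\langle T,\mathrm{He}_j\rangle}{\sqrt{j!}},\qquad\nabla f_j=\sqrt{\frac j{q!}}\,T(\cdot,\mathrm{He}_q),\qquad V_q=\sqrt{\frac j{q!}}\,Y(\cdot,\mathrm{He}_q).$$
Here $T$ is symmetric, $\|T\|=\|f_j\|$, and $Y$ is symmetric in its last $q$ slots. All Gram matrices of $T$ equal one matrix $\rho$, with $\operatorname{tr}\rho\le1$ and $a_i^\top\rho a_i\le2^j\tau$.

Let $Y^v$ be $Y$ with its first slot moved to position $v$. Then
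$$\sum_v\|T-Y^v\|^2=\|\nabla f_j-V_q\|^2,\qquad\sum_vN_v(Y^v)=jq\,\mathbb E\|\rho^{1/2}Y_{12}\|_*.$$
It remains to show that
$$\mathbb E\|\rho^{1/2}Y_{12}\|_*\le2^{O(j)}\Delta.\tag{7}$$
Summing Theorem 5(b) over $2\le j\le k$, and adding degree one, then proves the theorem. When $\delta=0$, we have $Y^v=T$ and use Theorem 5(a) instead.

To prove (7), write $G=(g_2+\dots+g_j)/\sqrt q$ with independent standard Gaussians. Set
$$M=\mathbb E_{g_2}[V(G)g_2^\top],$$
a matrix depending on $g_3,\dots,g_j$. Bessel's inequality gives $\mathbb E\|M\|^2\le\|V\|^2$.

Let $Z$ be any contraction depending on $g_3,\dots,g_j$. Conditionally on these vectors, the variables $\langle a_i,\rho^{1/2}Zg_2\rangle$ are centered Gaussians of variance at most $2^j\tau$. Their largest square has mean at most $8\cdot2^j\tau\log p$. Thus
$$\mathbb E\langle\rho^{1/2}Z,M\rangle=\mathbb E\sum_ic_i\langle a_i,\rho^{1/2}Zg_2\rangle\le(8\cdot2^j\tau s\log p)^{1/2}.$$
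Maximizing over $Z$ gives the same bound for $\mathbb E\|\rho^{1/2}M\|_*$.

Let $\Pi$ be the orthogonal projection onto functions that are linear in each of $g_3,\dots,g_j$. Gaussian integration by parts gives
$$\mathbb E[V\otimes g_2\otimes\cdots\otimes g_j]=q^{-q/2}\,\mathbb E[V\otimes\mathrm{He}_q]=q^{-q/2}\sqrt{j!}\,Y.$$
So $Y_{12}=\gamma\,\Pi M$, where $\gamma=q^{q/2}/\sqrt{j!}\le e^{j/2}$.

For a matrix $W$ depending on one Gaussian vector $g$, the coefficients $W_i=\mathbb E[g_iW]$ satisfy $\sum_iW_iW_i^\top\preceq\mathbb EWW^\top$ by Bessel's inequality, and likewise for transposes. By (3), projecting onto linear functions of $g$ multiplies $\mathbb E\|W\|_{S_4}^4$ by at most $3$. Applying this to each vector in turn gives
$$\mathbb E\|\Pi(\rho^{1/4}Z)\|_{S_4}^4\le3^j\operatorname{tr}\rho\le3^j.$$
Finally, (4) with $r=2$ yields
$$\mathbb E\langle\rho^{1/2}Z,Y_{12}\rangle=\gamma\,\mathbb E\langle\rho^{1/4}\Pi(\rho^{1/4}Z),M\rangle\le2^{O(j)}\Delta.$$
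Maximizing over $Z$ proves (7). ∎

## Appendix C. Proof of Theorem 2

If $\delta\ge1/4$, the constant tree $1/2$ suffices. Otherwise $\|V\|^2\le(\sqrt B+1/2)^2\le3B$.

**Step 1: Ask noisy questions.** A question about feature $i$ returns $X_i+\xi$, where $\xi$ is a fresh standard Gaussian. After $m$ adaptive questions, the conditional law of $G$ is Gaussian with covariance $0\prec\Gamma\preceq I$. Whitening it multiplies each of $a_i$, $\nabla f$ and $V$ by the contraction $\Gamma^{1/2}$, and leaves $c$ unchanged.

Theorem 4 therefore applies conditionally. The conditional size, infidelity, roughness and value of $\|V\|^2$ have expectations at most $s$, $\delta$, $B$ and $3B$, respectively. Let $\tau_m$ be the largest conditional influence, and always ask about a feature attaining it.

**Step 2: Bound the total influence.** Let $\Phi_m=\sum_{j\ge0}2^{-j}\|f_j\|^2\in[0,1]$, computed under the conditional law. This is $\mathbb Ef(G)f(\widetilde G)$ for two $1/2$-correlated draws from that law, so it does not depend on the Gaussian coordinates used.

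Let $a$ be the whitened vector of the chosen feature, and adjoin $\xi$ as an extra coordinate. The answer reveals the coordinate along $e=(a,1)/\sqrt{1+|a|^2}$. Expand $f$ in an orthonormal Hermite basis with $e$ as the first direction, with coefficients $\hat f(\beta)$. The expected increase of $\Phi$ is
$$\sum_\beta\hat f(\beta)^2\,2^{-|\beta|}(2^{\beta_1}-1)\ \ge\ \sum_j2^{-j}\|\partial_ef_j\|^2\ \ge\ \tau_m/2.$$
Thus, for every positive integer $D$, some fixed $m<D$ has $\mathbb E\tau_m\le2/D$.

Take $k=\lceil4B/\epsilon\rceil$ and $K=K(k,\epsilon/4)$ from Theorem 4. By (1), degrees above $k$ contribute at most $B/k$ in expectation. Hölder's inequality gives
$$\mathbb E\operatorname{Var}(f\mid m\text{ answers})\le\delta+\frac\epsilon4+K\Big(\frac{6Bs\log p}D\Big)^{1/4}+\frac Bk.$$
For $D=\lceil6B(4K/\epsilon)^4s\log p\rceil$, the conditional mean of $f$ therefore has mean squared error at most $\delta+3\epsilon/4$.

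**Step 3: Replace noisy questions by splits.** We use the layered coupling of Wilson (2000). Let $R$ be the length of a standard Gaussian vector in $\mathbb R^3$. A uniform draw from $[-R,R]$ is standard Gaussian.

For each question, draw a fresh $R$ and a uniformly shifted grid of spacing $2R$, and return the grid point nearest to $X_i$. The rounding error is standard Gaussian and independent of $X$ and the past. This simulates the noisy question exactly.

To find the grid cell of $X_i$, start at the cell containing its conditional mean $\bar x$ given the earlier answers. Compare $X_i$ with the two endpoints of that cell, and then step outward. The conditional variance of $X_i$ is at most one, so the expected number of comparisons is at most
$$2+\mathbb E|X_i-\bar x|\cdot\mathbb E\frac1{2R}\le3.$$

Stop and output $1/2$ if more than $12D/\epsilon$ comparisons are needed in total. By Markov's inequality, this adds at most $\epsilon/4$ to the error. Some fixed choice of the grids then gives a decision tree of depth at most $12D/\epsilon$ and error at most $\delta+\epsilon$.

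When $\delta=0$, all conditional infidelities vanish, and $K=(2k)^{O(k)}$ gives the stated constant. ∎

## Appendix D. Proof of Theorem 6

The unit sphere of $\mathbb R^b$ has a $1/2$-net of at most $5^b$ points. Its convex hull contains the ball of radius $7/8$. So every $y\in\mathbb R^b$ is a combination of net points with coefficient $\ell_1$ norm at most $8|y|/7$. We duplicate features when needed to reach exactly $p$.

**(a)** Let $b=\lfloor\log_5(p/s)\rfloor$ and $n=sb$. Split $G$ into $s$ blocks of dimension $b$, and use a net in each block as the features. Let $f$ be the standard normal distribution function evaluated at $(|G|^2-n)/\sqrt{2n}$. Its roughness is at most $1/\pi$. By Cauchy–Schwarz over the blocks, it has an exact explanation of size at most $(8/7)^2s/\pi\le s$.

Give a tree of depth at most $n/2$ the exact values of the features it reads. Add linear measurements until $\lfloor n/2\rfloor$ orthonormal coordinates are known. Then $|G|^2$ is a known $\chi^2_{\lfloor n/2\rfloor}$ variable plus a $\chi^2_{\lceil n/2\rceil}$ variable independent of the measurements. The expected conditional variance of $f$ depends only on $n$. It is positive for every $n$, and has a positive limit by the central limit theorem.

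**(b)** Take independent features, and choose $u$ with $\mathbb P(X_1>u)=1/p$, so that $u^2\le2\log p$. Set
$$f(x)=\prod_i\big(1-\min\{1,u(x_i-u)_+\}\big).$$
The sum of the absolute partial derivatives is at most $u$ times the number of features exceeding $u$. Hence size and roughness are at most $2u^2$.

Reveal the features that the tree reads, and add more until $\lfloor p/2\rfloor$ are known. With probability at least $1/2$, none exceeds $u$. Since $\mathbb P(X_1>u+1/u)=\Omega(1/p)$, the conditional probabilities of $f=0$ and $f=1$ are then both bounded below.

**(c)** We use a multilinear version of Perazzo's classical forms with degenerate Hessian. Let $G$ consist of $x^1,\dots,x^q\in\mathbb R^b$ and $y\in(\mathbb R^b)^{\otimes q}$, and put
$$H=b^{-q/2}\langle y,x^1\otimes\cdots\otimes x^q\rangle.$$
Use a net in each $x$-block, and all tensor products of net points in the $y$-block. There are at most $2\cdot5^{qb}$ features, so we can take $b=\Theta_q(\log p)$. The gradient in each block has mean square one, and the gradient in $y$ is a product tensor. Thus $H$ has roughness and exact explanation size $O_q(1)$.

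The multilinear coefficient tensor of $H$ has norm one, and its Gram matrix in the $y$ slot is $b^{-q}I$. Its $(q+1)!$ permutations are orthogonal. Conditioning on $d$ linear forms applies a projection of rank at most $d$ in every slot, and this commutes with symmetrization. The conditional mean of $H$ therefore has squared norm at most $(q+1)!\,d/b^q$. For $d\le b^q/(2(q+1)!)$, every function of those forms is at distance at least $1/\sqrt2$ from $H$.

Since $\mathbb EH^4\le3^{q+1}$, clipping $H$ to $[-R,R]$ changes it by at most $1/\sqrt8$ in $L^2$ for a large $R=R(q)$. Divide the clipped function by $2R$ and add $1/2$. For large enough $R$, this model has size and roughness at most one, and the mean squared error remains at least $1/(32R^2)$.

**(d)** Take independent features, and let $f$ be $1/2+\sqrt{\delta/p}\sum_iX_i$, clipped to $[0,1]$. Its roughness, and the infidelity of $c=0$, are at most $\delta$. The features read by a tree of depth $o(p)$ contribute $o(1)$ in $L^2$ to the normalized sum. The error of such a tree is thus at least $\operatorname{Var}f-o(1)$ as $p\to\infty$. Finally, $\operatorname{Var}f/\delta\to1$ as $\delta\to0$. ∎

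## Appendix E. Proof of Theorem 8

**(a)** By (1), $P_tf$ has roughness at most $1/t$. Use the least-norm minimizer in Definition 7 as its explanation. Apply Theorem 2 with slack $\min(\epsilon^2,1/2)$, followed by the triangle inequality.

**(b)** The certificate is the sum of the square roots of two means. By (1), both integrands lie in $[0,1/t]$. Hence $O(t^{-2}\epsilon^{-4})$ sampled points estimate each square root within $\epsilon/4$, with high constant probability.

At each point, estimate $P_tf$ and
$$\nabla P_tf(G)=(e^{2t}-1)^{-1/2}\,\mathbb E_{G'}\Big[\Big(f\big(e^{-t}G+\sqrt{1-e^{-2t}}\,G'\big)-\tfrac12\Big)G'\Big]$$
by sample means. With $N$ draws, the mean squared errors are at most $p/(tN)$. Distance to a convex set is 1-Lipschitz, so polynomial $N$ suffices at all points. Finally, the set $\{\sum_ic_ia_i:\|c\|_1^2\le s\}$ has diameter at most $2\sqrt s$. So $m$ Frank–Wolfe steps solve each Lasso problem within $O(s/m)$ (Jaggi, 2013).

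**(c)** Let $f^*$ be the regression function and $h$ the tree. Then $\|f-f^*\|\le\sqrt\theta$ and $\|f-h\|\le2\sqrt\theta$. Since $I-P_t$ is a contraction and $(1-e^{-x})^2\le x/2$,
$$\|f-P_tf\|\le\sqrt\theta+\sqrt{tB/2}.$$

We use the partial derivatives of $P_th$ as an explanation, bounding their sum as in O'Donnell and Servedio (2007). The smoothing noise contains an independent summand $\zeta\xi$, where $\xi\sim\mathcal N(0,I_p)$ and $\zeta^2=\sigma^2(1-e^{-2t})$. For any signs $w_i$,
$$\sum_iw_i\frac{\partial P_th}{\partial x_i}=\frac{e^{-t}}\zeta\,\mathbb E\Big[\big(h-\tfrac12\big)\sum_iw_i\xi_i\Big],$$
where $h$ is evaluated at the perturbed point.

Condition on the other summand of the noise. Coordinates that the tree does not read contribute zero in expectation. The sum over those it does read is a martingale with at most $D$ steps of variance one. Therefore
$$\Big(\sum_i\Big|\frac{\partial P_th}{\partial x_i}\Big|\Big)^2\le\frac{e^{-2t}D}{4\zeta^2}\le\frac D{8\sigma^2t}\le s.$$

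By (1) and $\sup_j je^{-2jt}\le1/(2et)$, the second term of the certificate is at most
$$\|\nabla P_t(f-h)\|\le\sqrt{2\theta/(et)}.$$
With $t=\sqrt{\theta/B}$, the two terms sum to at most $3(B\theta)^{1/4}$. ∎

## Appendix F. Proof of Corollary 9

Whenever several coefficient vectors are available below, take the one of least Euclidean norm.

**(a)** Almost everywhere, $\langle\nabla f,y\rangle\le\Lambda\max_i|\langle a_i,y\rangle|$ for all $y$. By separation, $\nabla f\in\Lambda\operatorname{conv}\{\pm a_i\}$. Thus the roughness and the size of an exact explanation are at most $\Lambda^2$, and Theorem 2 applies.

**(b)** The function $P_tf$ is nondecreasing along every $y$ with $\langle a_i,y\rangle\ge0$ for all $i$. Farkas' lemma gives $\nabla P_tf=\sum_ic_ia_i$ with $c\ge0$. By the definition of $\kappa$ and (1),
$$\|c\|_1^2\le|\nabla P_tf|^2/\kappa\le1/(8t\kappa).$$
Apply Theorem 2.

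**(c)** Let $a$ be the point of least norm in $\operatorname{conv}\{a_i\}$, and put $u=a/|a|^2$. Then $|u|=\kappa^{-1/2}$ and $\langle a_i,u\rangle\ge1$ for all $i$. For $F=P_{t'}f$ with any $t'>0$, the representation in (b) and integration by parts give
$$\mathbb E|\nabla F|\le\mathbb E\langle\nabla F,u\rangle=\mathbb E\big[(F-\tfrac12)\langle G,u\rangle\big]\le\frac1{2\sqrt\kappa}.$$

We now use the rotation argument of Maurey and Pisier. Integrating along $G\cos\varphi+G'\sin\varphi$, up to $\varphi=\arccos e^{-t}\le\sqrt{2t}$, gives
$$\mathbb E|F-P_tF|\le\sqrt{2t}\,\mathbb E|\nabla F|\le\sqrt{t/\kappa}.$$
Let $t'\to0$. Since $f$ takes values in $[0,1]$, we obtain $\|f-P_tf\|^2\le\sqrt{t/\kappa}$. Take $t=\kappa\epsilon^2/16$, apply (b) with error $\epsilon/4$, and use the triangle inequality. ∎
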